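\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\overline{W}}
\newcommand{\Wopt}{W_{\rm opt}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Pmin}{P_{\rm min}}
\newcommand{\Iinst}{I_{\rm inst}}
\newcommand{\Iavg}{I_{\rm avg}}
\newcommand{\gmax}{g_{\rm max}}
\newcommand{\SU}[1]{{\rm SU}_{#1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_K}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sG}{\mathcal{G}}

\begin{document}
\title{A Short Proof of Delay Guarantees for Drift-Minimizing
Scheduling and Power Control in Cognitive Radios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio uplink is studied in which the secondary users have
average delay constraints and must limit their interference to a primary
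user. Ewaisha and Tepedelenlio\u{g}lu gave two policies for this system,
defined by minimizing a Lyapunov bound in each frame. Their theorems state
that the policies stabilize the virtual queues and come within $O(1/V)$ of
the best frame-based sum delay, where $V$ is a control parameter. Both
theorems are derived here from one inequality, with no penalty term and no
optimal stationary policy. The proof assumes that the problem is feasible
and that the load at minimum power is below one. It needs neither strict
feasibility nor light traffic, and it halves the optimality gap. The explicit
procedures offered as implementations of the two policies do not always
perform the minimization, and are treated separately. Under strict
feasibility, the average-interference procedure satisfies its theorem when
$V$ is fixed and the traffic is light enough. A two-user example shows that
the bound can fail for both procedures when the traffic is fixed and $V$ is
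large.
\end{abstract}

\section{Introduction}
In a cognitive radio (CR) network, secondary users (SUs) borrow the spectrum
of a licensed primary user (PU) and must keep their interference low. An SU
near the PU therefore transmits slowly, and its packets wait longer. For
real-time traffic, the scheduler and the power controller have to compensate
for this together.

Ewaisha and Tepedelenlio\u{g}lu \cite{ET} minimize the sum of the SUs'
average delays subject to a delay bound for each SU. Their \emph{DOIC} policy
handles an instantaneous interference constraint, and their \emph{DOAC}
policy also handles an average one. Theorems 1 and 2 of \cite{ET} state that,
under strict feasibility, the virtual queues of these policies are mean rate
stable and the sum delay is within $aC/V$ of the optimum. Here $a$ and $C$
are explicit constants and $V>0$ is a control parameter. The second theorem
is stated for light traffic only.

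The proofs in \cite{ET} and in the later paper \cite{ET2} apply the
drift-plus-penalty method \cite{NeelyBook} in the form that Li and Neely
\cite{LN} developed for multi-class queues. A penalty on auxiliary variables
is added to the drift, and the sum is compared with its value under an
optimal stationary policy. This gives stability and a bound on the time
averages of the auxiliary variables. A further argument, which uses the
stability, transfers that bound to the actual delays. Neely
\cite{NeelySimple} gives a streamlined treatment of the method for slots of
fixed length. His recent algorithm for renewal systems \cite{NeelyRenewal}
also places a penalty on auxiliary variables.

Our proof instead tracks the squared distance of each virtual delay queue
from the threshold at which its auxiliary variable switches. With this
center, the auxiliary variables are removed by a sign check, and the drift
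displays the actual delays. The technically closest works are those of Huang
and Neely, who center a quadratic function at an optimal Lagrange multiplier
to study backlogs \cite{HN1}, and use a shifted quadratic function to design
algorithms \cite{HN2}. Telescoping a squared distance is also the standard
analysis of online gradient descent \cite{Zinkevich}, and Agrawal and Devanur
\cite{AD} apply such regret bounds to dual variables. What we add to these
ideas is the choice of center for the policies of \cite{ET}.

Some care is needed in saying which policies are covered, because \cite{ET}
describes each of them in two ways. Appendices A and C of \cite{ET} define
them as minimizers of the drift bound, and this is the property used in the
proofs there. We call these the \emph{drift-minimizing policies}. Section IV
of \cite{ET} gives \emph{explicit procedures}, a $c\mu$ sorting rule and a
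dynamic program, that are meant to compute the minimizers. The two
descriptions are not equivalent.

Assuming throughout that the load at minimum power is below one, we
contribute:
i) a short and complete proof of both theorems for the drift-minimizing
policies, with half the gap, under mere feasibility and without light
traffic (Theorem~\ref{Main});
ii) a proof of \cite[Theorem 2]{ET} for the dynamic program, under strict
feasibility, when $V$ is fixed and the arrival rates are small enough
(Theorem~\ref{Light});
iii) an example in which the bound fails for both procedures once $V$ is
large (Theorem~\ref{Counter}).
In particular, \cite[Theorem 1]{ET} is false if it is read as a statement
about the sorting rule. The proof of i) consists of
Appendices~\ref{AppMain} and \ref{AppMoments} alone. The second of these
supplies moment bounds whose derivation is omitted in \cite{ET}.

Sections~\ref{Model} and \ref{Statement} recall the model and the two
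problems. Section~\ref{Policies} gives the policies and their guarantees,
Section~\ref{Example} gives the example, and Section~\ref{Conclusion}
concludes. Vectors are bold, $x^+\triangleq\max(x,0)$, and $\one\{\cdot\}$
is an indicator. Sums over $i$ run over all SUs.

\section{System Model}
\label{Model}
The model is that of \cite{ET}. A base station (BS) serves $N$ SUs on a
channel that the PU occupies at all times. Time is slotted, and at most one
SU transmits in each slot.

\subsection{Channel and Interference Model}
In each slot, $\SU{i}$ has a gain $\gamma_i\le\gamma_{\rm max}$ to the BS and
a gain $g_i\le\gmax$ to the PU. The gains are independent across SUs and
i.i.d.\ across slots. When scheduled with power parameter
$P\in[\Pmin,\Pmax]$, $\SU{i}$ uses the power $\min(\Iinst/g_i,P)$. Its
interference is then $\min(\Iinst,Pg_i)$, so the instantaneous limit $\Iinst$
is always respected. In a slot of duration $T_s$ it can send
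\[
R_i(P)\triangleq T_s\log\bigl(1+\min(\Iinst/g_i,P)\,\gamma_i\bigr)
\]
bits. The largest possible rate is denoted by $R_{\rm max}$.

\subsection{Queuing Model}
Packets of $L$ bits reach $\SU{i}$ at the beginnings of slots, as a Bernoulli
process of rate $\lambda_i>0$. These processes are independent of one another
and of the gains. Buffers are infinite, initially empty, and served in order
of arrival. A slot carries bits of one packet only. The delay of a packet is
the number of slots from its arrival slot to its last transmission slot, both
included.

The service time $s_i(P)$ is the number of independent copies of $R_i(P)$
needed for their sum to reach $L$. Let $m_i(P)\triangleq\E[s_i(P)]$ and
$\mu_i(P)\triangleq\E[R_i(P)]/L$. As in \cite{ET,LN}, the constant $\Pmin$ is
chosen so that the buffers are stable at minimum power:
\begin{equation}
\sum_i\lambda_i m_i(\Pmin)<1.
\label{Load}
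\end{equation}
Reference \cite{ET} approximates $m_i$ by $1/\mu_i$ under the assumption
$L\gg R_{\rm max}$. We work with $m_i$ itself.

\section{Problem Statement}
\label{Statement}
\subsection{Frame-Based Policy}
A frame starts with all buffers empty. Its idle period consists of the slots,
possibly none, before the first arrival. Its busy period runs from the slot of
that arrival until all buffers are empty again.

\begin{Def}
An action $u=(\bm{\pi},\mathbf{P})$ consists of a preemptive-resume priority
list $\bm{\pi}$ and power parameters $\mathbf{P}\in[\Pmin,\Pmax]^N$. A
frame-based policy picks an action $u(k)$ at the start of each frame $k\ge0$
and keeps it for that frame. The choice may be random and may depend on the
past.
\end{Def}

For one frame, let $T$ be its length, $B$ the length of its busy period, and
$J$ the total interference. Let $A_i$ be the number of packets arriving to
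$\SU{i}$, let $D_i$ be the sum of their delays, and put
$A\triangleq\sum_iA_i$. We write $T(k)$, $J(k)$ and so on for frame $k$.
Given the past, the law of a frame depends only on its action $u$, and $\E_u$
denotes the corresponding expectation. Define
\[
\tau(u)\triangleq\E_u[T],\qquad
w_i(u)\triangleq\frac{\E_u[D_i]}{\lambda_i\tau(u)},\qquad
\iota(u)\triangleq\frac{\E_u[J]}{\tau(u)}.
\]
Wald's identity gives $\E_u[A_i]=\lambda_i\tau(u)$. Thus $w_i$ is the mean
delay per packet and $\iota$ is the mean interference per slot. Let
$a\triangleq1-\prod_i(1-\lambda_i)$ be the probability that a slot has an
arrival. Every frame contains such a slot, so $\tau(u)\ge1/a$.

\subsection{The Two Problems}
Let $\Theta_K\triangleq\E[\sum_{k<K}T(k)]\ge K/a$. For quantities $f(k)$ known
at the start of frame $k$, define the average
$\avg{f}\triangleq\E[\sum_{k<K}T(k)f(k)]/\Theta_K$. Conditioning on the start
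of each frame shows that the average delay and interference over $K$ frames
are
\begin{equation}
\bW_i(K)\triangleq\frac{\E[\sum_{k<K}D_i(k)]}{\E[\sum_{k<K}A_i(k)]}
=\avg{w_i(u)},\qquad
I(K)\triangleq\frac{\E[\sum_{k<K}J(k)]}{\Theta_K}=\avg{\iota(u)}.
\label{Averages}
\end{equation}
Put $\bW_i\triangleq\limsup_K\bW_i(K)$. Given positive constants $d_i$ and
$\Iavg$, the constraints are
\begin{align}
\bW_i&\le d_i\quad\text{for all }i,\label{DelayC}\\
\limsup_{K\to\infty}I(K)&\le\Iavg.\label{IntC}
\end{align}
The \emph{instantaneous problem} is to minimize $\sum_i\bW_i$ over
frame-based policies subject to \eqref{DelayC}. The \emph{average problem}
also imposes \eqref{IntC}. In either case $\Wopt$ denotes the infimum. A
problem is strictly feasible if some policy meets its constraints with strict
inequalities. In \cite{ET} the constraint \eqref{IntC} is written along sample
paths. The remark in Appendix~\ref{AppMoments} shows that our results cover
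that form too.

\section{Power Allocation and Scheduling Policies}
\label{Policies}
\subsection{Satisfying the Constraints}
Fix $V>0$. The policies of \cite{ET} maintain virtual queues that start at
zero and evolve by
\begin{align}
Y_i(k+1)&=\bigl(Y_i(k)+D_i(k)-r_i(k)A_i(k)\bigr)^+,\qquad
r_i(k)\triangleq d_i\one\{\lambda_iY_i(k)>V\},\label{Yq}\\
X(k+1)&=\bigl(X(k)+J(k)-\Iavg T(k)\bigr)^+.\label{Xq}
\end{align}
For the instantaneous problem we replace \eqref{Xq} by $X\equiv0$, which lets
us treat the two problems together. A nonnegative sequence $Q(k)$ is
\emph{mean rate stable} if $\E[Q(K)]/K\to0$.

\begin{lma}
If all virtual queues are mean rate stable, then the constraints of the
problem hold.
\end{lma}
\begin{proof}
Drop the positive parts in \eqref{Yq} and \eqref{Xq}, and sum over $k<K$. This
gives $\bW_i(K)\le d_i+a\E[Y_i(K)]/(\lambda_iK)$ and, for the average problem,
$I(K)\le\Iavg+a\E[X(K)]/K$.
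\end{proof}

\subsection{The Drift-Minimizing Policies}
For $x\ge0$ and $\mathbf{y}\ge\mathbf{0}$, let
\[
\Phi(x,\mathbf{y};u)\triangleq x\,\iota(u)+\sum_i\lambda_iy_iw_i(u).
\]
\begin{Def}
A policy is drift-minimizing with tolerance $\delta\ge0$ if, in every frame,
\[
\Phi(X(k),\mathbf{Y}(k);u(k))\le\delta+\inf_u\Phi(X(k),\mathbf{Y}(k);u).
\]
\end{Def}
With $\delta=0$ these are the \emph{DOIC} and \emph{DOAC} policies as defined
in \cite[Appendices A and C]{ET}. Indeed, up to a term that no decision
affects, the functions $\Phi_{\rm I}$ and $\chi(k)$ minimized there equal
$\Phi+\sum_i(V-\lambda_iY_i)r_i$. The rule in \eqref{Yq} minimizes the last sum
over $r_i\in[0,d_i]$. A positive tolerance is the usual additive
approximation \cite{NeelyBook}, and it removes any need for the infimum to be
attained.

Let $\alpha_n$ and $\beta_n$ be bounds on $\E_u[A^n]$ and $\E_u[B^n]$ over the
actions that the policy uses. The constants of \cite{ET} are
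\[
C_{Y_i}\triangleq\sqrt{\alpha_4\beta_4}+d_i^2\alpha_2,\qquad
C_X\triangleq\frac{(1-a)(2+a)+\beta_2+2(a-a^2)\beta_1}{a^2}
\bigl(\Pmax^2\gmax^2+\Iavg^2\bigr),
\]
and $C_Y\triangleq\sum_iC_{Y_i}$. Set $C\triangleq C_Y$ for the instantaneous
problem and $C\triangleq C_Y+C_X$ for the average problem.

\begin{lma}
\label{Moments}
Under \eqref{Load}, each moment of $A$ and $B$ has a finite bound that holds
for all actions and remains valid when the arrival rates are lowered.
Moreover, for the actions used and for $r_i\in[0,d_i]$,
\[
\E_u\bigl[(D_i-r_iA_i)^2\bigr]\le C_{Y_i},\qquad
\E_u\bigl[(J-\Iavg T)^2\bigr]\le C_X.
\]
\end{lma}
\begin{proof}
Given in Appendix~\ref{AppMoments}.
\end{proof}

\begin{thm}
\label{Main}
Assume \eqref{Load}, and let the problem under consideration be feasible. For
every $V>0$ and $K\ge1$, a drift-minimizing policy with tolerance $\delta$
satisfies
\begin{equation}
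\sum_i\bW_i(K)\le\Wopt+\frac{aC+2\delta}{2V}
+\frac{aV}{2K}\sum_i\frac1{\lambda_i^2},
\label{Finite}
\end{equation}
and its virtual queues are mean rate stable. In particular, if
$\delta\le aC/2$, then
\begin{equation}
\limsup_{K\to\infty}\sum_i\bW_i(K)\le\Wopt+\frac{aC}{V}.
\label{Bound}
\end{equation}
\end{thm}
\begin{proof}
Given in Appendix~\ref{AppMain}.
\end{proof}

In \cite{ET} each $\bW_i$ is taken to be a limit, in which case the left side
of \eqref{Bound} is $\sum_i\bW_i$. Hence \eqref{Bound} and mean rate stability
are the conclusions of \cite[Theorems 1 and 2]{ET}, with the same constants.
For exact minimization, \eqref{Finite} reduces the gap to $aC/(2V)$.

\subsection{The Explicit Procedures}
Theorem~\ref{Main} does not depend on this subsection. To compare the
procedures with the minimizers, we first write $\Phi$ in closed form. The next
lemma is the slotted counterpart of the classical preemptive-resume formula
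\cite{BG}. Fix an action, evaluate $s_l$, $m_l$ and $\mu_l$ at $P_l$, and put
$\rho_l\triangleq\lambda_lm_l$. Let $\sH$ be the set of SUs ranked above
$\SU{i}$, and let $\sG\triangleq\sH\cup\{i\}$. A set as a subscript denotes a
sum over that set.

\begin{lma}
\label{Formula}
Under \eqref{Load}, $\iota(u)=\sum_i\rho_i\E[\min(\Iinst,P_ig_i)]$ and
\begin{equation}
w_i(u)=\frac1{1-\rho_{\sH}}\left[m_i+
\frac{\sum_{l\in\sG}\bigl(\lambda_l\E[s_l(s_l-1)]
+\rho_l\,\rho_{\sG\setminus\{l\}}\bigr)}{2(1-\rho_{\sG})}\right].
\label{Exact}
\end{equation}
\end{lma}
\begin{proof}
Given in Appendix~\ref{AppFormula}.
\end{proof}

The right side of \eqref{Exact} is nonincreasing in every power parameter. For
the instantaneous problem, an exact minimizer is therefore found by using
$\Pmax$ and comparing the finitely many lists. The procedures of
\cite[Section IV]{ET} choose the action differently.
\begin{enumerate}
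\item The \emph{sorting rule}, for the instantaneous problem, uses $\Pmax$ and
ranks the SUs by decreasing $Y_i(k)\mu_i(\Pmax)$.
\item The \emph{dynamic program}, for the average problem, builds the list
from the top. When it places $\SU{i}$ below a set $\sH$ whose powers are
already fixed, it picks $P_i\in[\Pmin,\Pmax]$ to minimize
$\psi_i\triangleq\lambda_iY_i(k)\tilde w_i+X(k)\tilde\rho_iP_i\E[g_i]$. Here
$\tilde\rho_l\triangleq\lambda_l/\mu_l$ and
\begin{equation}
\tilde w_i\triangleq\frac1{1-\tilde\rho_{\sH}}\left[\frac1{\mu_i}+
\frac{\sum_{l\in\sG}\lambda_l\E[s_l^2]}{2(1-\tilde\rho_{\sG})}\right].
\label{Surrogate}
\end{equation}
For each subset of SUs, it keeps the candidate with the least sum of the
$\psi_i$.
\end{enumerate}
Wald's identity gives $1/\mu_l\le m_l$, so the denominators in
\eqref{Surrogate} are positive. Both terms in the bracket are nonincreasing in
$P_i$. The first attains its minimum only if $R_i(P_i)=R_i(\Pmax)$ almost
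surely. The dynamic program therefore has the property
\begin{equation}
X(k)=0\ \text{ and }\ Y_i(k)>0\quad\Longrightarrow\quad
R_i(P_i(k))=R_i(\Pmax)\ \text{ almost surely}.
\label{FullPower}
\end{equation}
The light traffic regime is not defined in \cite{ET}. The next theorem proves
\cite[Theorem 2]{ET} for the dynamic program when the arrival rates are the
only parameters that vary.

\begin{thm}
\label{Light}
Let $\lambda_i=\epsilon\bar\lambda_i$, where the rates $\bar\lambda_i$ satisfy
\eqref{Load}. Fix $V$, $\Pmin$ and all other parameters. Suppose that the
average problem is strictly feasible for some $\epsilon\in(0,1]$. Then, for
all sufficiently small $\epsilon>0$, the dynamic program satisfies
\eqref{Bound} and its virtual queues are mean rate stable.
\end{thm}
\begin{proof}
Given in Appendix~\ref{AppLight}.
\end{proof}

The substance of Theorem~\ref{Light} is the stability, since the gap $aC/V$
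grows without bound as $\epsilon\to0$. The next section shows that
\eqref{Bound} can fail for large $V$ at arbitrarily small loads.

\section{A Two-User Example}
\label{Example}
The $c\mu$ rule is optimal for nonpreemptive $M/G/1$ queues, which are the
setting of \cite{LN}, and for preemptive queues with geometric service times
\cite{BVW}. The present model combines preemption with general service times,
and there the rule can pick the wrong list.

\begin{thm}
\label{Counter}
For every integer $n\ge1$ there are two-user systems with $L=nR_{\rm max}$ and
arbitrarily small load in which \eqref{Load} holds, both problems are strictly
feasible, and both explicit procedures satisfy
\[
\liminf_{V\to\infty}\ \liminf_{K\to\infty}\
\bigl(\bW_1(K)+\bW_2(K)\bigr)>\Wopt.
\]
Thus \eqref{Bound} fails for large $V$, whatever constant independent of $V$
is used for $C$.
\end{thm}
\begin{proof}
Take $g_1=g_2=1$ and $0<\Pmin\le\Pmax<\Iinst<\Iavg$. Then $X\equiv0$ and the
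two problems coincide. Choose constant gains $\gamma_i$ with $R_1(\Pmax)=L/n$
and $R_2(\Pmax)=L/(2n)$. At full power, $s_1=n$ and $s_2=2n$. Choose the arrival
rates so that the full-power loads are $\rho_1=\epsilon$ and
$\rho_2=\theta\epsilon$, where
\begin{equation}
\frac54<\theta<\frac{5n-1}{4n-1}.
\label{Theta}
\end{equation}
Let $u_{ij}$ be the full-power action that ranks $i$ above $j$. Under
$u_{ij}$, formulas \eqref{Exact} and \eqref{Surrogate} give
\[
w_1+w_2=c+\rho_i\Bigl(s_j+\frac{s_i-1}2\Bigr)+O(\epsilon^2),\qquad
\tilde w_1+\tilde w_2=\tilde c+\rho_i\Bigl(s_j+\frac{s_i}2\Bigr)+O(\epsilon^2),
\]
where $c$ and $\tilde c$ do not depend on the order. For $w_1+w_2$, the
order-dependent term is $\epsilon(5n-1)/2$ under $u_{12}$ and
$\theta\epsilon(4n-1)/2$ under $u_{21}$. For $\tilde w_1+\tilde w_2$, it is
$5n\epsilon/2$ and $2n\theta\epsilon$, respectively. By \eqref{Theta}, for
every small enough $\epsilon$, the true sum is strictly smaller under $u_{21}$,
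while $\tilde w_1+\tilde w_2$ is strictly smaller under $u_{12}$.

Fix such an $\epsilon$ for which \eqref{Load} holds, and set
$d_i=1+\sup_uw_i(u)$. The policy that always uses $u_{21}$ is strictly
feasible, so
\begin{equation}
\Wopt<w_1(u_{12})+w_2(u_{12}).
\label{Gap}
\end{equation}
When $\lambda_1Y_1=\lambda_2Y_2=V$, both procedures strictly prefer $u_{12}$.
The sorting rule does so because its indices are $V/\rho_i$. The dynamic
program uses full power by \eqref{FullPower}, and then compares the two values
of $V(\tilde w_1+\tilde w_2)$. Both comparisons are linear in $\mathbf{Y}$.
Hence there is an $\eta\in(0,1)$, independent of $V$, such that $u_{12}$ is
chosen whenever $\sum_i|\lambda_iY_i-V|<\eta V$.

Since $1\le w_i\le d_i-1$, the rule for $r_i$ gives
$(\lambda_iY_i-V)(w_i-r_i)\le-|\lambda_iY_i-V|$. Insert this in the drift bound
\eqref{OneQueue} of Appendix~\ref{AppMain}, with constants valid for all
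actions, and sum over frames. The result is
$\limsup_K\avg{|\lambda_iY_i-V|}\le aC_{Y_i}/2$. By Markov's inequality,
\[
\limsup_{K\to\infty}\avg{\one\{u\ne u_{12}\}}\le\frac{aC_Y}{2\eta V}.
\]
By \eqref{Averages}, the limit inferior of the sum delay is at least
$\bigl(1-\frac{aC_Y}{2\eta V}\bigr)\bigl(w_1(u_{12})+w_2(u_{12})\bigr)$. Now
let $V\to\infty$ and use \eqref{Gap}.
\end{proof}

The error of the sorting rule is not caused by slotting. For $1<\theta<5/4$
and small $\epsilon$, the rule still picks $u_{12}$ at $\lambda_iY_i=V$,
although both \eqref{Exact} and the formula \eqref{Surrogate} used in
\cite{ET} favor $u_{21}$.

\section{Conclusion}
\label{Conclusion}
We have given a short proof of the delay guarantees of \cite{ET} for the
drift-minimizing policies, assuming feasibility and a load below one at
minimum power. Once the Lyapunov function is centered at the thresholds
$V/\lambda_i$, a single inequality yields both near-optimality and mean rate
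stability. Under strict feasibility, the dynamic program of \cite{ET} keeps
these guarantees for fixed $V$ in sufficiently light traffic. Neither explicit
procedure is asymptotically optimal in general. Minimizing $\Phi$ with the
formulas of Lemma~\ref{Formula} restores that property.

\appendices
\section{Proof of Theorem \ref{Main}}
\label{AppMain}
\begin{proof}
Take any feasible policy, and let $\bW_i^*\in[0,d_i]$ be its delays. An
infimum is at most an average. So, for fixed $x\ge0$ and
$\mathbf{y}\ge\mathbf{0}$ (with $x=0$ in the instantaneous problem), applying
\eqref{Averages} to that policy gives
\[
\inf_u\Phi(x,\mathbf{y};u)\le\limsup_{K\to\infty}\avg{\Phi(x,\mathbf{y};u)}
\le x\Iavg+\sum_i\lambda_iy_i\bW_i^*.
\]
Now consider frame $k$ of the drift-minimizing policy, and suppress the
arguments $k$ and $u(k)$. At $(x,\mathbf{y})=(X,\mathbf{Y})$, the last
inequality yields
\begin{equation}
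X(\iota-\Iavg)+\sum_i\lambda_iY_i\bigl(w_i-\bW_i^*\bigr)\le\delta.
\label{Compare}
\end{equation}

Put $v_i\triangleq V/\lambda_i$ and
\[
\Lambda(k)\triangleq X(k)^2+\sum_i\bigl(Y_i(k)-v_i\bigr)^2.
\]
Let $\E_k$ denote expectation given the past and $u(k)$. We have
$|z^+-v|\le|z-v|$ whenever $v\ge0$. Hence, however the action is chosen,
\eqref{Yq} and Lemma~\ref{Moments} give
\begin{equation}
\E_k\bigl[(Y_i(k+1)-v_i)^2\bigr]\le(Y_i-v_i)^2+C_{Y_i}
+2\tau(\lambda_iY_i-V)(w_i-r_i).
\label{OneQueue}
\end{equation}
If $\lambda_iY_i-V$ is positive, then $r_i=d_i\ge\bW_i^*$. Otherwise
$r_i=0\le\bW_i^*$. In both cases, \eqref{OneQueue} remains true with $\bW_i^*$
in place of $r_i$. Sum over $i$ and, for the average problem, add
$\E_k[X(k+1)^2]\le X^2+C_X+2\tau X(\iota-\Iavg)$. By \eqref{Compare},
\[
\E_k[\Lambda(k+1)]\le\Lambda(k)+C+2\tau\delta
-2V\tau\sum_i\bigl(w_i-\bW_i^*\bigr).
\]
Take expectations, sum over $k<K$, and use \eqref{Averages}:
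\begin{equation}
\E[\Lambda(K)]+2V\Theta_K\sum_i\bigl(\bW_i(K)-\bW_i^*\bigr)
\le\sum_iv_i^2+CK+2\delta\Theta_K.
\label{Key}
\end{equation}

Both conclusions follow from \eqref{Key}. For the delay bound, drop
$\E[\Lambda(K)]$, divide by $2V\Theta_K$, and use $\Theta_K\ge K/a$. The infimum
over feasible policies then gives \eqref{Finite}. For stability, drop the
terms $\bW_i(K)$ instead. Since $\Theta_K=O(K)$ by Lemma~\ref{Moments}, we get
$\E[\Lambda(K)]=O(K)$. Every virtual queue thus has second moment $O(K)$, and
hence mean $O(\sqrt K)$.
\end{proof}

\section{Existence of the Frame Moments}
\label{AppMoments}
\begin{proof}[Proof of Lemma \ref{Moments}]
The scheduler does not look at the current gains. We may therefore give each
packet its own i.i.d.\ sequence of gains, one pair for each slot in which it is
served. Its service time under any action is then at most $s_i(\Pmin)$. This
variable has an exponential tail: if $p=\Pr[s_i(\Pmin)\le\ell]>0$, then
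$\Pr[s_i(\Pmin)>n\ell]\le(1-p)^n$.

Number the slots from the start of the busy period. Let $Z_t$ be the total
service time, at power $\Pmin$, of the packets arriving in slot $t$. These
variables are independent, and $Z_2,Z_3,\dots$ are identically distributed with
mean below one by \eqref{Load}. So, for some small $\nu>0$,
\[
q\triangleq\E\bigl[e^{\nu(Z_2-1)}\bigr]<1,\qquad
\E\bigl[e^{\nu Z_1}\bigr]\le\Gamma\triangleq
\prod_i\E\bigl[e^{\nu s_i(\Pmin)}\bigr]<\infty.
\]
By Markov's inequality,
\[
\Pr[B>n]\le\Pr[Z_1+\dots+Z_n>n]\le\Gamma q^{n-1}.
\]
This bound does not involve the action, and lowering the arrival rates only
lowers $q$. Since $A\le NB$, the first claim follows.

No delay exceeds $B$, so $(D_i-r_iA_i)^2\le A^2B^2+d_i^2A^2$. The
Cauchy--Schwarz inequality gives the bound $C_{Y_i}$. Similarly,
$(J-\Iavg T)^2\le(\Pmax^2\gmax^2+\Iavg^2)T^2$. The idle period is geometric and
independent of $B$, so
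\[
a^2\E_u[T^2]=(1-a)(2-a)+2(a-a^2)\E_u[B]+a^2\E_u[B^2].
\]
This is at most the numerator of the fraction in $C_X$.
\end{proof}

\emph{Remark (sample paths).} Let $t_K\triangleq\sum_{k<K}T(k)\ge K$, and note
that any $j$ consecutive frames have a total length with second moment
$O(j^2)$. Suppose that the time-average interference of a policy is almost
surely at most $\Iavg$. Then the bounded variables
$\zeta_K\triangleq(\sum_{k<K}J(k)/t_K-\Iavg)^+$ tend to zero. By the
Cauchy--Schwarz inequality, $I(K)-\Iavg\le\E[\zeta_Kt_K]/K\to0$. Thus every
policy that meets the constraint of \cite{ET} also meets \eqref{IntC}.

Conversely, our stability proofs give $\E[X(K)^2]=O(K)$. Then $X(n^2)/n^2$ and
$(t_{(n+1)^2}-t_{n^2})/n^2$ have summable second moments, so both tend to zero
almost surely. For $t_{n^2}\le t<t_{(n+1)^2}$, the interference in the first
$t$ slots is at most $\Iavg t+X(n^2)+\Iinst(t_{(n+1)^2}-t_{n^2})$. For the
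average problem, the policies in Theorems~\ref{Main} and \ref{Light} therefore
meet the sample-path constraint.

\section{Proof of Lemma \ref{Formula}}
\label{AppFormula}
\begin{proof}
Use $u$ in every frame, and consider the stationary version of the resulting
regenerative system. By the renewal-reward theorem, $\iota(u)$ is its mean
interference per slot, and $w_i(u)=\E[W]$, where $W$ is the delay of a packet of
$\SU{i}$. That SU is served in a fraction $\rho_i$ of the slots, chosen
independently of the current gains. This gives the formula for $\iota$.

Let $M$ be the unfinished service time of the SUs in $\sG$ just before the
arrivals of a slot. Let $Z$ be the service time that these SUs bring in that
slot. It is independent of $M$ and has mean $\rho_{\sG}$. Neither $M$ nor $W$
exceeds the length of the busy period of the current frame, so both have
finite second moments by Lemma~\ref{Moments}. The next value of $M$ is
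$M'=(M+Z-1)^+$, which satisfies $M'(M'+1)=(M+Z)(M+Z-1)$. Taking expectations
and using stationarity gives
\[
2(1-\rho_{\sG})\E[M]=\E[Z(Z-1)]
=\sum_{l\in\sG}\bigl(\lambda_l\E[s_l(s_l-1)]
+\rho_l\,\rho_{\sG\setminus\{l\}}\bigr).
\]
An arriving packet of $\SU{i}$ sees the stationary law of $M$. Its $W$ slots are
spent on $M$, on its own service, and on the packets of $\sH$ that arrive in
those slots. Wald's identity gives $\E[W]=\E[M]+m_i+\rho_{\sH}\E[W]$, which is
\eqref{Exact}.
\end{proof}

\section{Proof of Theorem \ref{Light}}
\label{AppLight}
\begin{proof}
Here $o(1)$ refers to $\epsilon\to0$ and is uniform in the action and the
virtual queues. By Lemma~\ref{Moments}, the moments of $A$, $B$ and
$J\le\Iinst B$ stay bounded. The idle period has mean $(1-a)/a$ and tends to
infinity in probability. With \eqref{Exact}, this gives
\[
\lambda_i\tau=p_i+o(1),\qquad w_i=m_i(P_i)+o(1),\qquad\text{where }
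p_i\triangleq\frac{\bar\lambda_i}{\sum_l\bar\lambda_l}\in(0,1].
\]
The delays therefore stay bounded, whereas
$aC\ge(1-a)(2+a)\Iavg^2/a\to\infty$. This proves \eqref{Bound} for small
$\epsilon$.

For stability, fix $i$. We always have $w_i\ge m_i(\Pmax)$, so strict
feasibility implies $d_i>m_i(\Pmax)$. Define
\[
h\triangleq X+\one\{X>0\},\qquad
S\triangleq Y_i+\bigl(1+m_i(\Pmin)\bigr)h,
\]
and let $\Delta$ denote the change over one frame. The event
$J-\Iavg T\le-1$ has probability $1-o(1)$. On this event
$\Delta h\le-\one\{X>0\}$, and off it $\Delta h\le1+J$. By the Cauchy--Schwarz
inequality,
\[
\E_k[\Delta h]\le-\one\{X>0\}+o(1).
\]
Suppose that $S>v_i=V/\lambda_i$. There are two cases.
\begin{enumerate}
\item If $X>0$, we use
$\E_k[\Delta Y_i]\le\lambda_i\tau w_i\le m_i(\Pmin)+o(1)$. This gives
$\E_k[\Delta S]\le-1+o(1)$.
\item If $X=0$, then $Y_i>v_i$. Hence $r_i=d_i$, and $m_i(P_i)=m_i(\Pmax)$ by
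\eqref{FullPower}. Also $\Delta Y_i\le D_i-d_iA_i+(d_iA_i-v_i)^+$, and the last
term has mean at most $d_i^2\E_k[A^2]/v_i=o(1)$. This gives
$\E_k[\Delta S]\le p_i\bigl(m_i(\Pmax)-d_i\bigr)+o(1)$.
\end{enumerate}
Fix $\epsilon$ small enough that both bounds are negative for every $i$. Then,
in every state,
\[
\E_k[\Delta(S^2)]=2S\,\E_k[\Delta S]+\E_k[(\Delta S)^2]
\le2v_i\,\E_k[|\Delta S|]+\E_k[(\Delta S)^2].
\]
By Lemma~\ref{Moments}, the right side is bounded by a constant. So
$\E[S(K)^2]=O(K)$. Since $X\le S$ and $Y_i\le S$, both queues are mean rate
stable.
\end{proof}

\begin{thebibliography}{12}
\bibitem{ET} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Joint scheduling and
power-control for delay guarantees in heterogeneous cognitive radios,''
arXiv:1602.08010, 2016.
\bibitem{ET2} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Delay optimal joint
scheduling-and-power-control for cognitive radio uplinks,'' arXiv:1612.07394,
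2016.
\bibitem{NeelyBook} M. J. Neely, \emph{Stochastic Network Optimization with
Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{LN} C.-P. Li and M. J. Neely, ``Delay and power-optimal control in
multi-class queueing systems,'' arXiv:1101.2478, 2011.
\bibitem{NeelySimple} M. J. Neely, ``A simple convergence time analysis of
drift-plus-penalty for stochastic optimization and convex programs,''
arXiv:1412.0791, 2014.
\bibitem{NeelyRenewal} M. J. Neely, ``Adaptive utility optimization for
stochastic renewal systems,'' arXiv:2610.14297, 2026.
\bibitem{HN1} L. Huang and M. J. Neely, ``Delay reduction via Lagrange
multipliers in stochastic network optimization,'' arXiv:0904.3795, 2009.
\bibitem{HN2} L. Huang and M. J. Neely, ``Utility optimal scheduling in
processing networks,'' arXiv:1010.1862, 2010.
\bibitem{Zinkevich} M. Zinkevich, ``Online convex programming and generalized
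infinitesimal gradient ascent,'' in \emph{Proc. 20th Int. Conf. Machine
Learning}, 2003, pp. 928--936.
\bibitem{AD} S. Agrawal and N. R. Devanur, ``Fast algorithms for online
stochastic convex programming,'' arXiv:1410.7596, 2014.
\bibitem{BG} D. Bertsekas and R. Gallager, \emph{Data Networks}, 2nd ed.
Prentice-Hall, 1992.
\bibitem{BVW} C. Buyukkoc, P. Varaiya, and J. Walrand, ``The $c\mu$ rule
revisited,'' \emph{Adv. Appl. Probab.}, vol. 17, pp. 237--238, 1985.
\end{thebibliography}
\end{document}
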